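\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proximal Finishing for Elastic Distributed Training:\\
Below the Convergence Constant of Non-convex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a training job runs on shared hardware, its number of machines changes over time, and its cost is the total number $N$ of machine-iterations.
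For a $C$-smooth non-convex loss with initial gap $\Delta$ and per-machine gradient variance $\sigma^2$, SGD with linear learning rate scaling reaches a squared gradient norm of $\sqrt{2C\Delta\sigma^2/N}$ to leading order.
The order of this bound is optimal and, to our knowledge, its constant has not been lowered since 2013, even for a fixed number of machines.
We show that the constant is exact for these SGD iterates, but that it is not optimal.
We propose to train with a larger learning rate and to spend a vanishing share of the budget on two proximal steps.
For every machine schedule with a sufficiently large budget, and with or without momentum, this reaches $\sqrt{1.5\,C\Delta\sigma^2/N}$.
It saves a quarter of the computation without any further assumption on the loss or the noise.
We also prove that no algorithm has a leading constant below $9/32$, which determines the optimal constant within a factor of $4.4$.
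\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep networks are often trained on machines that a scheduler can grant or withdraw at any time.
Lin {\it et al.}~\cite{lin} call this setting elastic distributed training, and give a convergence theorem for it.
If iteration $t$ runs on $k_t$ machines with step size $\eta_t=k_t^\beta\eta_0$ and a tuned $\eta_0$, their theorem states that, for a sufficiently long run,
\begin{equation}
\label{eq:lin}
\min_{t\le T}\E\|\nabla L(w_t)\|^2\le \sqrt{2C\Delta\sigma^2}\;
\frac{\sqrt{\sum_t k_t^{2\beta-1}}}{\sum_t k_t^\beta}.
\end{equation}
The best choice is linear scaling, $\beta=1$. The right-hand side is then $\sqrt2\,\cR$, where\footnote{The inequality displayed in the proof in~\cite{lin} gives twice this value. The stated constant is the small-step limit of the bound of Ghadimi and Lan~\cite{gl}. We compare with the stated, smaller constant.}
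\[
N=\sum_{t=1}^Tk_t,\qquad \cR=\sqrt{\frac{C\Delta\sigma^2}{N}}.
\]
No algorithm can improve the order $\cR$~\cite{arjevani}.
What can still improve is the leading constant, whose square multiplies the cost of training.
The value $\sqrt2$ goes back to Ghadimi and Lan~\cite{gl}, and we know of no smaller value for any method under these assumptions.

In this paper, we lower it.
The usual proof tracks the loss and pays for the gradient noise at curvature $C$.
We track a Moreau envelope of the loss, whose curvature is at most $\frac35C$.
The difficulty is that SGD does not follow the gradient of the envelope.
Our main observation is that the two gradients can be poorly aligned only if one of a few explicit nearby points has a small gradient.
These points need to be computed just once, after training, in a stage that we call {\it proximal finishing}.

Our contributions, summarized in Table~\ref{tab:constants}, are the following.
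\begin{enumerate}
\item A method with leading constant $\frac{39}{35}\sqrt{6/5}<1.221$ in place of $\sqrt2$, for arbitrary machine schedules. The guarantee also covers momentum, which \eqref{eq:lin} does not (Theorem~\ref{thm:main}).
\item A proof that $\sqrt2$ is exact for the iterates of linear scaling, so that the gain is a true separation. For any fixed step sizes, no output near the SGD trajectory has a constant below $1$ (Theorem~\ref{thm:sgd}).
\item A new hard instance, which gives the lower bound $9/32$ for all randomized algorithms (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[h]
\begin{center}
\begin{tabular}{l|l|l}
\hline
Leading constant $c$ in $c\,\cR$ & Prior work & This paper\\ \hline\hline
Upper bound, best method & $1.414$~\cite{gl,lin} & $1.221$\\ \hline
Lower bound, iterates of linear scaling & $0.5$~\cite{ds} & $1.414$\\
Lower bound, SGD with any fixed step sizes & $0.5$~\cite{ds} & $1$, also near the iterates\\
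Lower bound, all algorithms & about $10^{-3}$ or less~\cite{arjevani} & $0.281$\\ \hline
\end{tabular}
\end{center}
\caption{Constants for the expected squared gradient norm as $N\to\infty$. The prior lower bounds are for a fixed machine size. The entry for~\cite{arjevani} is read off from the parameters of their construction, which was not designed to optimize it.}
\label{tab:constants}
\end{table}

\section{Background}

\subsection{Elastic Training Model}

\begin{assumption}
\label{ass}
The loss $L:\R^d\to\R$ has a $C$-Lipschitz gradient, and $L(w_1)-\inf L\le\Delta$.
The machine sizes $k_1,\dots,k_T\in\{1,\dots,K\}$ form an arbitrary deterministic sequence.
In iteration $t$, the method chooses a point $w$ and receives a stochastic gradient $\nabla l_t(w)$. Conditionally on the past,
\[
\E[\nabla l_t(w)]=\nabla L(w),\qquad \E\|\nabla l_t(w)-\nabla L(w)\|^2\le\sigma^2/k_t .
\]
\end{assumption}

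This is the assumption of~\cite{lin}, with unbiasedness made explicit and without requiring second derivatives.
We take $C,\Delta,\sigma>0$.
For a momentum coefficient $\mu\in[0,1)$, the lower-order terms of our bounds are controlled by
\begin{equation}
\label{eq:theta}
\theta=\frac{K}{1-\mu}\sqrt{\frac{C\Delta}{\sigma^2N}}+\sqrt{\frac{\sigma^2}{C\Delta N}},
\end{equation}
which tends to zero as $N$ grows.
Dividing $L$ by $C$ leaves $\theta$ unchanged, and rescales $\cR$ and $\|\nabla L\|^2$ by the same factor.
{\it We therefore set $C=1$ in all proofs.} In that normalization,
\begin{equation}
\label{eq:small}
\frac{\cR}{\Delta}=\frac{\sigma^2}{N\cR}\le\theta,\qquad
\frac{\cR}{\sigma^2}\le\theta,\qquad \frac KN\le\theta^2 .
\end{equation}
All constants hidden in $O(\cdot)$ are universal.

\subsection{Moreau Envelope}

For $0<s<1/C$, define
\[
L_s(x)=\min_z\Big\{L(z)+\frac{\|x-z\|^2}{2s}\Big\}.
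\]
The objective is strongly convex. Its minimizer $p_s(x)$ is the unique solution of $z=x-s\nabla L(z)$, and $\inf L\le L_s\le L$.
Throughout, we fix
\[
\lambda=\frac{2}{3C}.
\]
The following facts are standard. The last one is the interpolation inequality of Taylor {\it et al.}~\cite{thg}.

\begin{lemma}
\label{lem:moreau}
Let $C=1$ and $0<s\le\lambda$. For all $x,z,\delta\in\R^d$:
\begin{enumerate}
\item[(a)] $p_s$ is $3$-Lipschitz, and $\|x-p_s(x)\|\le2\|\nabla L(x)\|$.
\item[(b)] $\nabla L_s(x)=\nabla L(p_s(x))$, and $L(x)-L_\lambda(x)=\frac12\int_0^\lambda\|\nabla L(p_s(x))\|^2\,ds$.
\item[(c)] $L_\lambda(x+\delta)\le L_\lambda(x)+\ip{\nabla L_\lambda(x)}{\delta}+\frac3{10}\|\delta\|^2$.
\item[(d)] $L(x)-L(z)\le\frac12\ip{\nabla L(x)+\nabla L(z)}{x-z}+\frac14\|x-z\|^2-\frac14\|\nabla L(x)-\nabla L(z)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The fixed-point equation gives $(1-s)\|p_s(x)-p_s(z)\|\le\|x-z\|$ and $(1-s)\|x-p_s(x)\|\le s\|\nabla L(x)\|$.

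(b) By the envelope theorem, $\nabla L_s(x)=(x-p_s(x))/s$ and $\partial_sL_s(x)=-\|x-p_s(x)\|^2/(2s^2)$. Also $L_s(x)\to L(x)$ as $s\to0$.

(c) Evaluate the objective defining $L_\lambda(x+\delta)$ at $p_\lambda(x)+\frac35\delta$, and use the smoothness of $L$.
The linear terms sum to $\ip{\nabla L_\lambda(x)}{\delta}$. The quadratic terms sum to $\big(\frac12\cdot\frac9{25}+\frac34\cdot\frac4{25}\big)\|\delta\|^2=\frac3{10}\|\delta\|^2$.

(d) The function $F=L+\frac12\|\cdot\|^2$ is convex with a $2$-Lipschitz gradient.
Hence $F(z)\ge F(x)+\ip{\nabla F(x)}{z-x}+\frac14\|\nabla F(x)-\nabla F(z)\|^2$~\cite[Theorem~2.1.5]{nesterov}. Expanding gives (d).
\end{proof}

\section{Methods}
\label{sec:methods}

We begin with the inequality behind the method, and then turn it into an algorithm.

\subsection{Alignment of the Two Gradients}

For a point $x$, define the {\it pivot}
\[
u(x)=x-\frac1{4C}\big(\nabla L(x)-\nabla L_\lambda(x)\big).
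\]
With $s$ uniform on $(0,\lambda)$, let
\begin{equation}
\label{eq:Q}
Q(x)=\frac{27}{70}\|\nabla L(x)\|^2+\frac{19}{70}\|\nabla L(p_\lambda(x))\|^2+\frac{24}{70}\,\E_s\big\|\nabla L\big(p_s(u(x))\big)\big\|^2 .
\end{equation}
The weights sum to one, so $Q(x)$ is the expected squared gradient norm at a random point near $x$.

\begin{lemma}[Alignment]
\label{lem:key}
For every $x$, $\ \ip{\nabla L(x)}{\nabla L_\lambda(x)}\ge\frac{35}{39}\,Q(x)$.
\end{lemma}

\begin{proof}
Write $z=p_\lambda(x)$, $g=\nabla L(x)$ and $h=\nabla L(z)=\nabla L_\lambda(x)$, so that $x-z=\frac23h$.
We bound the gap $D=L-L_\lambda$ from both sides.
By Lemma~\ref{lem:moreau}(d),
\[
D(x)=L(x)-L(z)-\tfrac13\|h\|^2\le\tfrac13\ip gh+\tfrac19\|h\|^2-\tfrac14\|g-h\|^2 .
\]
By Lemma~\ref{lem:moreau}(a,b), $\nabla D$ is $4$-Lipschitz and $\nabla D(x)=g-h$.
The pivot $u=u(x)$ is thus a gradient step of size $\frac14$ on $D$, and
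\[
D(u)\le D(x)-\tfrac18\|g-h\|^2 .
\]
By Lemma~\ref{lem:moreau}(b), $D(u)=\frac13\E_s\|\nabla L(p_s(u))\|^2$.
Combining the three relations and multiplying by $72$ gives
\[
24\,\E_s\|\nabla L(p_s(u))\|^2\le 24\ip gh+8\|h\|^2-27\|g-h\|^2=78\ip gh-27\|g\|^2-19\|h\|^2 .
\]
This is $70\,Q(x)\le78\ip gh$.
\end{proof}

Replacing $L$ by $L_\lambda$ therefore keeps $\frac{35}{39}$ of the descent and only $\frac35$ of the noise penalty.
The leading constant is multiplied by $\frac{39}{35}\sqrt{3/5}\approx0.863$.

\subsection{SGD with Proximal Finishing}

\paragraph{Training.}
Algorithm~\ref{alg} uses linear scaling, with a base rate $\sqrt{5/3}$ times that of~\cite{lin}.
The learning rate is applied when a gradient enters the momentum buffer, and the buffer is never rescaled.
Lin {\it et al.}\ suggest this form of momentum in their appendix, without an analysis.

\paragraph{Finishing.}
Two routines, with parameters $n$ and $J$, approximate the points in \eqref{eq:Q}.
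\begin{itemize}
\item $\textsc{Grad}(z)$ queries $z$ in the next iterations until their machine sizes sum to at least $n$, and returns the $k_t$-weighted average of the replies. It uses fewer than $n+K$ machine-iterations, and its mean squared error is at most $\sigma^2/n$.
\item $\textsc{Prox}(y,s)$ starts from $z=y$, repeats $z\gets y-s\,\textsc{Grad}(z)$ a total of $J$ times, and returns $z$.
\end{itemize}
The method uses $C$, $\Delta$, $\sigma$, $K$ and the total budget $N$. It does not need the individual machine sizes in advance.

\begin{algorithm}[t]
\caption{Elastic SGD with proximal finishing.}
\label{alg}
\begin{algorithmic}
\State $\eta_0\gets\sqrt{10\Delta/(3C\sigma^2N)}$,\quad $n\gets N\sqrt\theta$,\quad $J\gets\lceil\ln(1/\theta)\rceil$,\quad $v_1\gets0$
\For{$t=1,2,\dots$ as long as $k_1+\dots+k_t\le N-(2J+1)(n+K)$}\Comment{Training}
\State $v_{t+1}\gets\mu v_t+(1-\mu)\,\eta_0k_t\nabla l_t(w_t)$,\qquad $w_{t+1}\gets w_t-v_{t+1}$
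\EndFor
\State Draw a training iteration $\tau$ with probability proportional to $k_\tau$, and set $x\gets w_\tau-\frac{\mu}{1-\mu}v_\tau$
\State $\tilde z\gets\textsc{Prox}(x,\lambda)$\Comment{Finishing}
\State $\tilde u\gets x-\frac1{4C}\big(\textsc{Grad}(x)-(x-\tilde z)/\lambda\big)$
\State Draw $s$ uniformly from $(0,\lambda)$, and set $\tilde z'\gets\textsc{Prox}(\tilde u,s)$
\State \Return $\hat w=x$, $\tilde z$ or $\tilde z'$, with probabilities $\frac{27}{70}$, $\frac{19}{70}$ and $\frac{24}{70}$
\end{algorithmic}
\end{algorithm}

\section{Related Work}
\label{sec:related}

\subsection{Training with Varying Resources}

Besides~\cite{lin}, Zhang {\it et al.}~\cite{volatile} analyze SGD on preemptible instances.
Tyurin~\cite{tyurin} determines the time complexity under arbitrary worker speeds, up to constant factors.
Kondo and Iiduka~\cite{kondo} study momentum under learning rate and batch size schedules.
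These works are not concerned with the optimal leading constant.

\subsection{Stochastic Gradient Descent}

The closest work on the constant is by Drori and Shamir~\cite{ds}, who place that of SGD between $\frac12$ and $\sqrt2$.
They also show that convex quadratics already force the order $\cR$ on SGD.
Theorem~\ref{thm:sgd} builds on both of their ideas, and part (b) uses their separable construction with a steeper bump.
Exact constants have been obtained for noiseless gradient descent~\cite{akz} and, recently, for convex SGD~\cite{gs,cr}.

The Moreau envelope was introduced as a potential for stochastic subgradient methods by Davis and Drusvyatskiy~\cite{dd}.
Mai and Johansson~\cite{mj} combine it with the auxiliary sequence for momentum~\cite{yan}, which we also use.
Solving a regularized subproblem to obtain a small gradient appears in Allen-Zhu~\cite{az}.
The analysis in~\cite{dd} bounds the alignment by a multiple of $\|\nabla L_\lambda\|^2$ alone. This loses a factor $1-\lambda C$ and does not beat $\sqrt2$.
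The new ingredient here is Lemma~\ref{lem:key}, which replaces that factor, $\frac13$ for our $\lambda$, by $\frac{35}{39}$.

Arjevani {\it et al.}~\cite{arjevani} prove that the order $\cR$ is optimal, using an oracle that rarely reveals the next coordinate of a chain.
We use this idea, together with the random rotation and soft projection of Carmon {\it et al.}~\cite{carmon}.
Our chain is different: it is defined by projection onto a convex set, and its coordinates are revealed at graded rates.

\section{Theoretical Results}
\label{sec:results}

\subsection{Convergence with Dynamic Machine Size}

\begin{thm}[Improved Constant]
\label{thm:main}
There are universal constants $A,\theta_0>0$ such that the following holds.
Under Assumption~\ref{ass}, for every $\mu\in[0,1)$ and every machine schedule with $\theta\le\theta_0$, Algorithm~\ref{alg} stops within the $T$ iterations, and
\begin{equation}
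\label{eq:main}
\E\|\nabla L(\hat w)\|^2\le\Big(\frac{39}{35}\sqrt{\frac65}+A\theta^{1/4}\Big)\cR
\le\sqrt{\frac{3\,C\Delta\sigma^2}{2\sum_{t=1}^Tk_t}} .
\end{equation}
\end{thm}

\begin{remark}
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:lin} is at least $\sqrt2\,\cR$ for every $\beta$.
So \eqref{eq:main} reaches a given accuracy with at most three quarters of the machine-iterations that \eqref{eq:lin} requires.
The machine size may jump between $1$ and $K$ at every iteration, and no warm-up is needed.
\end{remark}

\begin{remark}
\label{rem:threshold}
Equation \eqref{eq:lin} is stated in~\cite{lin} for $T>T_0=2CK\Delta/\sigma^2$.
When $\mu=0$ and $k_t\equiv K$, the first term of $\theta$ is small exactly when $T/T_0$ is large.
The second term is small when $\cR$ is well below the trivial bound $\|\nabla L(w_1)\|^2\le2C\Delta$.
For uneven schedules, a condition like ours is needed in \eqref{eq:lin} too. Appendix~\ref{app:sgd} gives a schedule with $T>T_0$ on which \eqref{eq:lin} fails by a factor of order $K^{1/3}$.
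\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\le\frac1{10}$. All iterates and gradients are square integrable, by induction and the Lipschitz property of $\nabla L$.

\medskip\noindent{\it Budget.}
Finishing makes $2J+1$ calls to $\textsc{Grad}$, so it fits into the iterations left after training.
Let $N_1$ be the number of machine-iterations used in training. By \eqref{eq:small},
\begin{equation}
\label{eq:budget}
N-N_1\le(2J+1)(n+K)+K=O\big(N\sqrt\theta\ln(1/\theta)\big)=O(N\theta^{1/4}).
\end{equation}
In particular, $N_1>0$ when $\theta_0$ is small.

\medskip\noindent{\it Training.}
Put $\eta_t=\eta_0k_t$ and $x_t=w_t-\frac\mu{1-\mu}v_t$. The update rule gives
\[
x_1=w_1,\qquad x_{t+1}=x_t-\eta_t\nabla l_t(w_t),\qquad w_t-x_t=\sum_{i<t}\mu^{t-i}\eta_i\nabla l_i(w_i).
\]
Our parameters satisfy $\eta_0K/(1-\mu)\le2\theta$ and $\eta_0^2\sigma^2N=\frac{10}3\Delta$.
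With sums over the training iterations, define
\[
\cQ=\sum_t\eta_t\E Q(x_t),\qquad
\cW=\sum_t\eta_t\E\|\nabla L(w_t)\|^2,\qquad
\cE=\sum_t\eta_t\E\|w_t-x_t\|^2 .
\]
Apply Lemma~\ref{lem:moreau}(c) to each step of $x_t$, take expectations and sum. Since $L_\lambda(x_1)-\inf L_\lambda\le\Delta$,
\[
\sum_t\eta_t\E\ip{\nabla L_\lambda(x_t)}{\nabla L(w_t)}
\le\Delta+\frac3{10}\sum_t\eta_t^2\Big(\E\|\nabla L(w_t)\|^2+\frac{\sigma^2}{k_t}\Big)\le2\Delta+\theta\cW .
\]
By \eqref{eq:Q}, we have $\|\nabla L_\lambda\|^2\le4Q$ and $\|\nabla L\|^2\le3Q$.
Replacing $\nabla L(w_t)$ by $\nabla L(x_t)$ on the left therefore changes the sum by at most $2\sqrt{\cQ\cE}$.
Lemma~\ref{lem:key} now gives the first of the following inequalities, and smoothness gives the second:
\begin{equation}
\label{eq:descent}
\tfrac{35}{39}\cQ\le2\Delta+\theta\cW+2\sqrt{\cQ\cE},\qquad \cW\le6\cQ+2\cE .
\end{equation}

To bound $\cE$, split $w_t-x_t$ into its gradient part and its noise part.
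Both $\sum_{i<t}\mu^{t-i}\eta_i$ and $\sum_{t>i}\mu^{t-i}\eta_t$ are at most $2\theta$.
The Cauchy--Schwarz inequality for the first part, and orthogonality of martingale differences for the second, yield
\[
\E\|w_t-x_t\|^2\le4\theta\sum_{i<t}\mu^{t-i}\eta_i\E\|\nabla L(w_i)\|^2+4\theta\eta_0\sigma^2 .
\]
Hence $\cE\le8\theta^2\cW+14\theta\Delta$.
Together with the bound on $\cW$ in \eqref{eq:descent}, this gives $\cE\le17\theta(\cQ+\Delta)$ and $\cW\le10(\cQ+\Delta)$.
So $\frac{35}{39}\cQ\le2\Delta+19\sqrt\theta\,(\cQ+\Delta)$. For small $\theta_0$, it follows that $\cQ\le\big(\frac{78}{35}+O(\sqrt\theta)\big)\Delta$.
Since $\Delta/(\eta_0N)=\sqrt{3/10}\,\cR$, the point $x=x_\tau$ satisfies, by \eqref{eq:budget},
\begin{equation}
\label{eq:ideal}
\E Q(x)=\frac{\cQ}{\eta_0N_1}\le\Big(\frac{39}{35}\sqrt{\frac65}+O(\theta^{1/4})\Big)\cR .
\end{equation}

\medskip\noindent{\it Finishing.}
Write $[X]=(\E\|X\|^2)^{1/2}$, and let $\zeta=(2/3)^J[\nabla L(x)]+\sigma/\sqrt n$.
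Each step of $\textsc{Prox}(y,s)$ contracts the distance to $p_s(y)$ by a factor $\frac23$, and adds an error of root mean square at most $\frac23\sigma/\sqrt n$.
By Lemma~\ref{lem:moreau}(a),
\begin{equation}
\label{eq:prox}
[\textsc{Prox}(y,s)-p_s(y)]\le2(2/3)^J[\nabla L(y)]+2\sigma/\sqrt n .
\end{equation}
Thus $[\tilde z-p_\lambda(x)]\le2\zeta$ and $[\tilde u-u(x)]\le\frac14\zeta+\frac38\cdot2\zeta=\zeta$.
Also $\|u(x)-x\|\le\frac14\|x-p_\lambda(x)\|\le\frac12\|\nabla L(x)\|$, so $[\nabla L(\tilde u)]\le\frac32[\nabla L(x)]+\zeta$.
Using \eqref{eq:prox} again, and the Lipschitz property of $p_s$,
\[
[\tilde z'-p_s(u(x))]\le[\tilde z'-p_s(\tilde u)]+3[\tilde u-u(x)]\le5\zeta+3\zeta .
\]
Let $w^\circ$ be the point among $x$, $p_\lambda(x)$ and $p_s(u(x))$ that corresponds to the choice made for $\hat w$.
Then $[\hat w-w^\circ]\le8\zeta$ and $[\nabla L(w^\circ)]^2=\E Q(x)$. Therefore
\[
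[\nabla L(\hat w)]\le\sqrt{\E Q(x)}+8\zeta .
\]
We have $(2/3)^J\le\theta^{1/4}$ and $[\nabla L(x)]^2\le3\,\E Q(x)=O(\cR)$. By \eqref{eq:small}, $\sigma^2/n\le\sqrt\theta\,\cR$.
Hence $\zeta=O(\theta^{1/4}\sqrt{\cR})$, and \eqref{eq:ideal} gives the first inequality in \eqref{eq:main}.
The second holds for small $\theta_0$, because $(\frac{39}{35})^2\cdot\frac65=\frac{9126}{6125}<\frac32$.
\end{proof}

\subsection{Comparison with Plain SGD}

In the remaining two theorems, $\theta$ is defined with $\mu=0$.

\begin{thm}[Limits of SGD]
\label{thm:sgd}
Fix a machine schedule, and consider $w_{t+1}=w_t-\eta_t\nabla l_t(w_t)$.
\begin{enumerate}
\item[(a)] Let $\theta\le\frac12$, and let $\eta_t=\eta_0k_t$ with any $\eta_0>0$. There is a convex instance of Assumption~\ref{ass} in $\R^2$ with
\[
\min_t\E\|\nabla L(w_t)\|^2\ge(\sqrt2-2\theta)\,\cR .
\]
\item[(b)] Let $\gamma\in(0,1)$ and $\theta\le\gamma/4$, and let the $\eta_t$ be any deterministic step sizes. There is an instance of Assumption~\ref{ass} on which $\|\nabla L(w)\|^2\ge\sqrt{1-\gamma}\,\cR$ at every point $w$ within distance $\frac12\sqrt{\gamma\Delta/C}$ of an iterate.
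\end{enumerate}
\end{thm}

\begin{remark}
By part (a), no sharper analysis or tuning of linear scaling can give \eqref{eq:main}.
Finishing moves the selected iterate by $O(\sqrt{\theta\Delta/C})$ in root mean square.
By part (b), its constant is within $23\%$ of the best that any such local correction of SGD can have.
\end{remark}

\subsection{Lower Bound for All Algorithms}

\begin{thm}[Limits of Any Method]
\label{thm:lower}
For every $c<\frac9{32}$ there is $\theta_c>0$ with the following property.
If $\theta\le\theta_c$, then for every randomized algorithm there is an instance of Assumption~\ref{ass}, in sufficiently high dimension, on which its output satisfies $\E\|\nabla L(\hat w)\|^2\ge c\,\cR$.
This holds even if the algorithm makes its $N$ single-machine queries one after another, at points of its choice.
\end{thm}

Theorems~\ref{thm:sgd} and~\ref{thm:lower} are proved in the appendix.

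\section{Conclusion and Future Work}

We have shown that SGD with linear scaling has the optimal order of convergence but not the optimal constant.
A larger learning rate, followed by two proximal steps, reduces the worst-case cost by a quarter, for arbitrary machine schedules and with momentum.
We have not determined the optimal constant, which lies between $0.281$ and $1.221$.
The gain is a leading-order one: we did not optimize $A$ and $\theta_0$, and the budget that our proof requires is very large.
Whether finishing helps at practical budgets remains to be tested.

\appendix
\section*{Appendix}

\section{Hard Instances for SGD}
\label{app:sgd}

\subsection{Linear Scaling}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
For $a,H>0$, define $\ell:\R\to\R$ by $\ell(0)=0$ and
\[
\ell'(x)=\begin{cases}
-a,&x\le aH,\\
-a\cos^2\big(\pi(x-aH)/(4a)\big),&aH\le x\le aH+2a,\\
0,&x\ge aH+2a .
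\end{cases}
\]
Then $0\le\ell''\le1$ and $\inf\ell=-a^2(H+1)$.
Let $L(x,y)=\ell(x)+y^2/2$, and add independent noise $\pm\sigma/\sqrt{k_t}$ to the second coordinate of the gradient. Choose
\[
H=\eta_0N,\qquad a^2=\frac{(1-\theta)\Delta}{H+1},\qquad b=\min\Big\{\frac{\eta_0\sigma^2}2,\,2\cR\Big\},\qquad w_1=(0,\sqrt b).
\]
By \eqref{eq:small}, the initial gap is at most $(1-\theta)\Delta+\cR\le\Delta$.

The first coordinate of every iterate lies in $[0,aH]$.
For the second, $\E y_t^2\ge b$ implies $\E y_{t+1}^2\ge(1-\eta_t)^2b+\eta_t\eta_0\sigma^2\ge b$.
Hence $\E\|\nabla L(w_t)\|^2\ge a^2+b$ for all $t$.
If $b=2\cR$, we are done. Otherwise, the AM--GM inequality and \eqref{eq:small} give
\[
a^2+b=\frac{(1-\theta)\Delta}{H+1}+\frac{(H+1)\sigma^2}{2N}-\frac{\sigma^2}{2N}
\ge\Big(\sqrt{2(1-\theta)}-\frac\theta2\Big)\cR\ge(\sqrt2-2\theta)\cR .\qedhere
\]
\end{proof}

\paragraph{The example in Remark~\ref{rem:threshold}.}
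Let $C=\Delta=\sigma=1$, and let $K$ be a large cube.
Use $3K$ iterations with one machine, followed by $K^{1/3}$ iterations with $K$ machines.
Then $T>T_0=2K$ and $N\asymp K^{4/3}$.
For $\beta=1$, both the base rate $\eta_0$ prescribed in~\cite{lin} and the right-hand side of \eqref{eq:lin} equal $\sqrt{2/N}\asymp K^{-2/3}$.

Take the instance above with $H=3K\eta_0$, $a^2=1/(H+1)$ and $w_1=0$.
The first $3K+1$ iterates have squared gradient norm at least $a^2\asymp K^{-1/3}$.
Every later iterate has $\E y_t^2\ge\eta_0^2K\asymp K^{-1/3}$, from the noise of the preceding step alone.

\subsection{Arbitrary Step Sizes and Nearby Outputs}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
Let $a^2=\sqrt{1-\gamma}\,\cR$, $r=\frac12\sqrt{\gamma\Delta}$ and $b_t=|\eta_t|\sigma/\sqrt{k_t}$. By \eqref{eq:small}, $a\le r$.
Let $h_t$ be the even function with $h_t(0)=0$ and $h_t'(x)=\max\{0,\min\{x,b_t-x\}\}$ for $x\ge0$.
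On $\R^{T+1}$, with coordinates $w^{(0)},\dots,w^{(T)}$, the function
\[
f(w)=-a\,w^{(0)}+\sum_{t=1}^Th_t(w^{(t)})
\]
has a $1$-Lipschitz gradient, whose norm is at least $a$ everywhere.
Start at $0$, and let the noise in iteration $t$ be $\pm(\sigma/\sqrt{k_t})e_t$.
For $t\ge1$, coordinate $t$ of every SGD iterate on $f$ is $0$ or $\pm b_t$. So $\nabla f(w_t)=-ae_0$, and
\[
f(w_t)=-\sum_{i<t}\Big(\eta_ia^2-\frac{\eta_i^2\sigma^2}{4k_i}\Big)\ge-\frac{Na^4}{\sigma^2}=-(1-\gamma)\Delta .
\]
By smoothness, every $w$ with $\|w-w_t\|\le r$ satisfies
\begin{equation}
\label{eq:safe}
f(w)-\tfrac12\|\nabla f(w)\|^2\ge f(w_t)-(a+r)^2\ge-\Delta .
\end{equation}

It remains to make $f$ bounded below without changing it at these points.
The function $M=\frac12\|\cdot\|^2-f$ is convex with a $2$-Lipschitz gradient, so its conjugate $M^*$ is $\frac12$-strongly convex.
With $\psi=M^*-\frac12\|\cdot\|^2$, we have $f(w)=\min_z\{\frac12\|w-z\|^2+\psi(z)\}$, attained at $z=w-\nabla f(w)$. Define
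\[
L(w)=\min_z\Big\{\tfrac12\|w-z\|^2+\max\{\psi(z),-\Delta\}\Big\}.
\]Then $\frac12\|\cdot\|^2-L$ is the conjugate of the $\frac12$-strongly convex function $\max\{M^*,\frac12\|\cdot\|^2-\Delta\}$.
It is therefore convex with a $2$-Lipschitz gradient, and so $\nabla L$ is $1$-Lipschitz.
Moreover, $L\ge\max\{f,-\Delta\}$.

The left-hand side of \eqref{eq:safe} equals $\psi(w-\nabla f(w))$. Thus $L=f$ at the points covered by \eqref{eq:safe}, and there $\nabla L=\nabla f$ because $L-f\ge0$.
It follows that $L(0)=0$, that SGD has the same iterates on $L$ as on $f$, and that $\|\nabla L\|\ge a$ within distance $r$ of them.
\end{proof}

\section{Hard Instance for All Algorithms}
\label{app:lower}

\subsection{A Chain Defined by a Convex Set}

Fix integers $m\ge q\ge2$ and a number $b>0$, and put $a=bq^2$. With the convention $z_0=a$, let
\[
\cK=\big\{z\in\R^m:\ (\sqrt{z_{i-1}}-\sqrt b)_+^2\le z_i\le z_{i-1}\ \text{ for }i=1,\dots,m\big\}.
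\]
This set is compact. It is convex because $x\mapsto(\sqrt x-\sqrt b)_+^2$ is convex. Define
\[
M(y)=\max_{z\in\cK}\Big\{\ip yz-\tfrac14\|z\|^2\Big\},\qquad F(y)=\tfrac12\|y\|^2-M(y).
\]
The function $M$ is convex. Its gradient is the maximizer $z(y)$, which is the projection of $2y$ onto $\cK$.
So $z(\cdot)$ is $2$-Lipschitz, and its norm is at most $B=a\sqrt m$.

\begin{lemma}
\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le(m+q)a^2/4$.
\item[(b)] If $y_i=0$ for all $i>j$, then $z_{j+i}(y)\le b(q-i)_+^2$ for $1\le i\le m-j$.
\item[(c)] If $z_m(y)=0$, then $\|y-z(y)\|\ge\varepsilon$, where $\varepsilon^2=\frac3{64}b^2q^5\big(1-\frac4{3q}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), fix $z_1,\dots,z_j$. The rest of the objective is $-\frac14\sum_{i>j}z_i^2$.
It is maximized by the coordinatewise smallest feasible continuation, $\sqrt{z_{j+i}}=(\sqrt{z_j}-i\sqrt b)_+$. Now use $z_j\le bq^2$.

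For (a), write $F(y)=\min_{z\in\cK}\{\frac12\|y-z\|^2-\frac14\|z\|^2\}\ge-ma^2/4$. By (b), $F(0)=\frac14\|z(0)\|^2\le qa^2/4$.

For (c), let $z=z(y)$. The shifted vector $z^+=(a,z_1,\dots,z_{m-1})$ lies in $\cK$, and $\|z^+\|^2-\|z\|^2=a^2$.
Put $\delta=z^+-z\ne0$. The projection inequality $\ip{2y-z}{\delta}\le0$ gives
\[
\ip{y-z}{\delta}\le-\tfrac12\ip z\delta=-\tfrac14\big(a^2-\|\delta\|^2\big).
\]
Write $z_i=bt_i^2$ with $t_i\ge0$, so that $t_0=q$ and $0\le t_{i-1}-t_i\le1$. Then
\[
\|\delta\|^2\le b^2\sum_i(t_{i-1}-t_i)(t_{i-1}+t_i)^2\le\tfrac43b^2\sum_i(t_{i-1}^3-t_i^3)=\tfrac43b^2q^3 .
\]
Finally, $\|y-z\|\ge(a^2-\|\delta\|^2)/(4\|\delta\|)$. This expression decreases in $\|\delta\|$, and equals $\varepsilon$ when $\|\delta\|^2=\frac43b^2q^3$.
\end{proof}

\subsection{Hiding the Chain with Noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $w_1=0$. Fix $q\ge2$ and $\gamma\in(0,\frac14)$, and suppose that $\theta\le\gamma^3/9$.

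\medskip\noindent{\it Parameters.}
Define $b$, $S$, $\nu$ and $m$ by
\[
b^2q^5=6\sqrt{1-2\gamma}\,\cR,\qquad S=\frac{bq^3}3,\qquad \nu=\frac{NS^2}{\sigma^2},\qquad m=\lceil(1+\gamma)\nu\rceil+q .
\]
Then $\nu a^2/4=(1-2\gamma)\Delta$, and $\nu\ge q/(3\theta)$ by \eqref{eq:small}.
Hence $m+q\le(1+2\gamma)\nu$, and Lemma~\ref{lem:chain}(a) gives $F(0)-\inf F\le\Delta$. Also
\begin{equation}
\label{eq:eps}
\varepsilon^2=\frac9{32}\sqrt{1-2\gamma}\,\Big(1-\frac4{3q}\Big)^2\cR .
\end{equation}
Three more parameters are chosen last, in this order: a small tolerance $\zeta$, a large radius $\rho$, and a large dimension $d$.

\medskip\noindent{\it Loss.}
Let $U\in\R^{d\times m}$ have uniformly random orthonormal columns $U_1,\dots,U_m$.
Let $\pi(w)=w/\sqrt{1+\|w\|^2/\rho^2}$, so that $\|\pi(w)\|\le\min\{\rho,\|w\|\}$.
Direct differentiation shows that its Jacobian $\Gamma(w)$ is symmetric, satisfies $0\preceq\Gamma(w)\preceq I$, and is $(6/\rho)$-Lipschitz.
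With $y(w)=U^\top\pi(w)$, set
\[
L(w)=(1-\gamma)\Big[\tfrac12\|w\|^2-M(y(w))\Big],\qquad
\nabla L(w)=(1-\gamma)\big[w-\Gamma(w)Uz(y(w))\big].
\]
We have $L(w)\ge(1-\gamma)F(y(w))$, with equality at $w=0$. So the initial gap is at most $\Delta$.

If $M$ were twice differentiable, the Hessian of $L/(1-\gamma)$ would be $I-\Gamma U(\nabla^2M)U^\top\Gamma$, plus a term of norm at most $6B/\rho$.
Since $0\preceq\nabla^2M\preceq2I$, its norm would be at most $1+6B/\rho$.
Mollifying $M$ and passing to the limit gives the same Lipschitz bound for $\nabla L/(1-\gamma)$.
Thus $\nabla L$ is $1$-Lipschitz when $\rho$ is large.

Let $j(w)$ be the largest $i$ with $|y_i(w)|>\zeta$, or $0$ if there is none.
Let $\bar y$ be $y(w)$ with the coordinates after $j(w)$ set to zero, and let $\bar z=z(\bar y)$. Then $\|y(w)-\bar y\|\le\zeta\sqrt m$.
We claim that, for small $\zeta$ and large $\rho$,
\begin{equation}
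\label{eq:large}
j(w)\le m-q\quad\Longrightarrow\quad\|\nabla L(w)\|\ge(1-\gamma)^2\varepsilon .
\end{equation}
If $\|w\|\ge B+\varepsilon$, this follows from the formula for $\nabla L$.
On the ball $\|w\|\le B+\varepsilon$, we have $\pi(w)\to w$ and $\Gamma(w)\to I$ uniformly as $\rho\to\infty$.
So we can ensure, for all $U$, that $U^\top\nabla L(w)/(1-\gamma)$ is within $\gamma\varepsilon$ of $\bar y-\bar z$ on this ball.
By Lemma~\ref{lem:chain}(b), $\bar z_m=0$, and Lemma~\ref{lem:chain}(c) then proves \eqref{eq:large}.

\medskip\noindent{\it Noise.}
For $1\le i<q$, let $\alpha_i=b(q-i)^2S/\sigma^2$.
These numbers decrease in $i$, and $\alpha_1\le2\cR/\sigma^2\le1$.
Let $\alpha_0=\gamma/N$.
At each query, a machine independently draws $\omega$ uniform on $[0,1]$ and $\xi\sim\mathrm{Bernoulli}(\alpha_0)$.
With $j=j(w)$, it returns $(1-\gamma)[w-\Gamma(w)U\hat z]$, where
\[
\hat z=\sum_{i\le j}\bar z_ie_i+\sum_{i=1}^{\min\{q-1,\,m-j\}}\frac{\mathbf 1\{\omega\le\alpha_i\}}{\alpha_i}\,\bar z_{j+i}e_{j+i}
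+\frac{\xi}{\alpha_0}\big(z(y(w))-\bar z\big).
\]
By Lemma~\ref{lem:chain}(b), $\E\hat z=z(y(w))$, so the reply is unbiased.
The terms of the second sum lie in distinct coordinates, and $\sum_{i=1}^{q-1}b(q-i)^2\le S$. The variance of the reply is therefore at most
\[
(1-\gamma)^2\Big(\sum_{i=1}^{q-1}\frac{b^2(q-i)^4}{\alpha_i}+\frac{4m\zeta^2}{\alpha_0}\Big)
\le(1-\gamma)^2\Big(\sigma^2+\frac{4m\zeta^2}{\alpha_0}\Big)\le\sigma^2
\]
for small $\zeta$. The average of $k_t$ such replies satisfies Assumption~\ref{ass}.

\medskip\noindent{\it Progress.}
Let $x_1,\dots,x_N$ be the queries, let $x_{N+1}=\hat w$, and let $(\omega_l,\xi_l)$ be the draws at query $l$. Define
\[
I_l=\#\{1\le i<q:\omega_l\le\alpha_i\},\qquad P_l=I_1+\dots+I_l,\qquad P_0=0 .
\]
The $I_l$ are independent and lie in $[0,q]$, so $\E P_N\le\nu$ and $\operatorname{Var}P_N\le q\nu$. By Chebyshev's inequality,
\[
\Pr(P_N>m-q)\le\frac{q}{\gamma^2\nu}\le\gamma .
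\]
The probability that some $\xi_l$ equals $1$ is also at most $\gamma$.

Condition on the randomness of the algorithm, and on draws for which $P_N\le m-q$ and every $\xi_l=0$. The matrix $U$ remains uniform.
Consider a surrogate run, in which reply $l$ is computed after setting the coordinates of $y(x_l)$ beyond $P_{l-1}$ to zero.
There, $\hat z$ is supported on the first $P_l$ coordinates.
By induction, the surrogate point $x_l$ is a function of $U_1,\dots,U_{P_{l-1}}$ alone.
Given these columns, each later column $U_i$ is uniform on a sphere in a subspace of dimension at least $d-m$. Hence
\[
\E\ip{U_i}{\pi(x_l)}^2\le\frac{\rho^2}{d-m}\qquad\text{for }i>P_{l-1}.
\]
Choose $d$ so that $(N+1)m\rho^2\le\gamma\zeta^2(d-m)$.
By Markov's inequality and a union bound, with probability at least $1-\gamma$ the surrogate run has $j(x_l)\le P_{l-1}$ for all $l\le N+1$.
On this event the truncation changes neither $j$ nor $\bar y$, so the true run coincides with the surrogate run.

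Altogether, $j(\hat w)\le m-q$ with probability at least $1-3\gamma$. By \eqref{eq:large}, some fixed $U$ satisfies
\[
\E\|\nabla L(\hat w)\|^2\ge(1-3\gamma)(1-\gamma)^4\varepsilon^2 .
\]
By \eqref{eq:eps}, this is at least $c\,\cR$ once $q$ is large and $\gamma$ is small, both depending only on $c$.
\end{proof}

\end{document}
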